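# The Minimal Penalty for Likelihood Selection Among Exponential Models with Bounded Log-Densities

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, to first order, the smallest penalty for which maximum-likelihood model selection has a resolvability bound over all exponential families whose log-densities are bounded by $L$. It is $\frac12\log L$ per parameter as $L\to\infty$, whereas the penalty of Yang and Barron is linear in $L$ and depends on the basis. With any coefficient below $\frac12$ and any large fixed $L$, the estimator is inconsistent for a sequence of piecewise polynomial models, each containing the true density. For models with $m\ge2$ parameters, the critical coefficient of $\log L$ in the total penalty is $(m-1)/2$. If $m\ge3$ and the model contains the true density, it is $(m-2)/2$. The matching risk bounds hold for every basis and every sample size.**

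***Index Terms*—Density estimation, exponential families, minimal penalty, model selection, polytope approximation, resolvability.**

## I. Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a density $f$, and that a countable list of models $\mathcal G_k$ is available for estimating it. Write

$$\ell(g)=\sum_{i=1}^n\log\frac{g(X_i)}{f(X_i)}.$$

The penalized likelihood estimator $\hat f$ maximizes $\ell(g)-\operatorname{pen}(k)$ over $k$ and $g\in\mathcal G_k$. The denominator $f$ plays no part in this maximization. A *resolvability bound* is an inequality

$$Ed_H^2(f,\hat f)\le cR_n(f),\qquad R_n(f)=\inf_k\Big\{\inf_{g\in\mathcal G_k}D(f\|g)+\frac{\operatorname{pen}(k)}n\Big\}.\tag{1}$$

Here $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $D$ is relative entropy.

Yang and Barron [17] prove (1) for penalties $\lambda_km_k+\nu C_k$, where $m_k$ is a dimension and the complexities satisfy $\sum_ke^{-C_k}\le1$. Their principal application is to models on the unit cube of the form

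$$\mathcal G=\{\text{densities }g:\ \log g\in S,\ -\underline L\le\log g\le\overline L\},\tag{2}$$

with $S$ a finite-dimensional linear space containing the constants. For these models they take $\nu=9.49$ and

$$\lambda=4.75\log\big(28.92K(2+\underline L+\overline L)e^{\underline L/2}+0.18\big)+27.93.\tag{3}$$

In general $K$ is the largest ratio of sup-norm to $L_2$-norm on $S$. For a localized basis it may be replaced by a constant of the basis. The multiplier (3) grows linearly in $\underline L$, and its dependence on $K$ costs a logarithmic factor in the rate for polynomial and trigonometric series.

We ask how far (3) can be lowered. With $L=\underline L+\overline L$, the answer is

$$\lambda=\big(\tfrac12+o(1)\big)\log L.$$

Above this level, (1) holds with no condition on the basis and with any $\nu>1$. Below it, consistency can fail even for localized bases and a fixed $L$. The critical penalty thus has the form of the description length $\frac m2\log n$ of Rissanen [16], with the range of the log-density in place of the sample size. We also find the critical coefficient for each fixed number of parameters, and we show that the factor $\log L$ can occur in the actual risk.

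The coefficient $\frac12$ has a geometric source. Covering an $m$-dimensional body to relative accuracy $1/L$ takes about $L^m$ points. However, the log-likelihood is an affine function of the log-density, so we need only approximate the convex hull of the log-densities by a polytope. About $L^{m/2}$ vertices suffice for that. In the other direction, a quadratic peak of curvature $L$ has width $L^{-1/2}$, and each parameter used to center such a peak on an observation gains $\frac12\log L$.

We next relate these results to earlier work. General risk bounds under entropy conditions are given by Barron, Birgé, and Massart [4] and Massart [14]. Castellan [10] justifies penalties close to that of Akaike [2] for piecewise polynomial exponential models, under restrictions on the density and the partitions. For fixed $L$, the removal of $K$ is within reach of the concentration methods of [14]. Our concern is the dependence on $L$, for which we know of no earlier sharp result. The notion of a minimal penalty comes from Birgé and Massart [8], who treat Gaussian models. Likelihood ratios outside the classical regime have recently been studied for logistic regression in [11]. Estimators other than maximum likelihood can avoid sup-norm restrictions [3], and our lower bounds do not apply to them.

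Several ideas in the proofs are borrowed. The use of affinities and Kraft's inequality for countable families follows Barron and Cover [5] and Zhang [18]. Comparison of a penalized likelihood with its values on a countable cover appears in [6]. The exponent in polytope approximation is due to Dudley [12] and Bronshtein and Ivanov [9]. We use the formulation of [1], with the dependence on dimension obtained by Naszódi, Nazarov, and Ryabogin [15]. That narrow peaks inflate a likelihood is familiar from [13]. The task in our examples is to make nearly every parameter contribute, and to turn the gain into estimation error.

Section II contains the risk bound and the two lower bounds. Section III gives applications. The likelihood inequality behind the risk bound is proved in Section IV, and the Appendix collects elementary inequalities.

## II. Main Results

An *exponential model with $m\ge1$ parameters and range $L\ge2$* is a nonempty set $\mathcal G$ of strictly positive densities

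$$g_\theta(x)=g_0(x)\exp\{\theta\cdot T(x)-\psi(\theta)\},\qquad\theta\in\Theta\subset\mathbb R^m,$$

such that $|\log(g(x)/g'(x))|\le L$ for all $x$ and all $g,g'\in\mathcal G$. The sample space, the statistic $T$, and the set $\Theta$ are otherwise arbitrary. The model (2) has $\dim S-1$ parameters and range $\underline L+\overline L$. A single density is counted as a model with $m=1$ and $L=2$.

Define

$$\kappa=\begin{cases}(m-1)/2,&f\notin\mathcal G,\\(m-2)_+/2,&f\in\mathcal G.\end{cases}\tag{4}$$

A penalty based on the larger value $(m-1)/2$ requires no knowledge of $f$. We assume that the maximum defining $\hat f$ is attained and that $\hat f$ is chosen measurably. Outer probability is denoted by $P^*$.

*Theorem 1:* For each $0<\epsilon\le1$ there is a constant $c_\epsilon$ with the following property. Let $\mathcal G_k$ be exponential models with $m_k$ parameters and ranges $L_k$, and let $\sum_ke^{-C_k}\le1$. If

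$$\operatorname{pen}(k)\ge(\kappa_k+\epsilon m_k)\log L_k+c_\epsilon m_k+(1+\epsilon)C_k\tag{5}$$

for every $k$, then $Ed_H^2(f,\hat f)\le c_\epsilon R_n(f)$ for every $n$.

*Remark:* Fix $a>\frac12$ and $\nu>1$. For all sufficiently large $L$, the theorem shows that the penalty $(a\log L)m_k+\nu C_k$ yields (1) for every $f$ and every list of exponential models with $|\log g|\le L$.

*Proof of Theorem 1:* Put $\beta=1-\epsilon/5$. Lemma 1 of Section IV, applied with $\epsilon/10$, supplies $\gamma>0$, $c$, and $n_0$, depending only on $\epsilon$, such that for $n\ge n_0$ and $\xi\ge0$,

$$P^*\{\ell(g)+\gamma nd_H^2(f,g)\ge\operatorname{pen}(k)+\xi\text{ for some }g\in\mathcal G_k\}
\le c^{m_k}L_k^{\kappa_k+\epsilon/5}e^{-\beta(\operatorname{pen}(k)+\xi)}.$$

We have $\beta(1+\epsilon)\ge1$. Since $\kappa_k\le m_k/2$, we also have $\beta(\kappa_k+\epsilon m_k)\ge\kappa_k+\epsilon/5$. For $c_\epsilon$ large enough, the right side is therefore at most $e^{-C_k-\beta\xi}$.

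Fix $k$ and $g\in\mathcal G_k$ with $D(f\|g)<\infty$. The selected model $\hat k$ satisfies $\ell(\hat f)-\operatorname{pen}(\hat k)\ge\ell(g)-\operatorname{pen}(k)$. A union bound over the list gives

$$P\{\gamma nd_H^2(f,\hat f)+\ell(g)-\operatorname{pen}(k)\ge\xi\}\le e^{-\beta\xi}.$$

Integrating over $\xi$, we obtain

$$\gamma nEd_H^2(f,\hat f)\le nD(f\|g)+\operatorname{pen}(k)+2.$$

Every penalty is at least one, so the risk is at most $3R_n(f)/\gamma$. For $n<n_0$, use $d_H^2\le2\le2n_0R_n(f)$. ∎

The first lower bound is set in the framework of [17, Sec. III-A]. There a sequence of bases $\varphi_{j,1},\dots,\varphi_{j,m_j}$ is treated as *localized* when

$$\Big\|\sum_i\theta_i\varphi_{j,i}\Big\|_\infty\le T_1\max_i|\theta_i|,\qquad
\Big\|\sum_i\theta_i\varphi_{j,i}\Big\|_2\ge\frac{T_2}{\sqrt{m_j}}\|\theta\|_2,$$

with positive constants $T_1,T_2$ independent of $j$.

*Theorem 2:* For each $0<a<\frac12$ there are a dimension $d$, a constant $L_0$, and piecewise polynomial spaces $S_1,S_2,\dots$ on $[0,1]^d$ with localized bases, for which the following holds. Fix $L\ge L_0$ and $0<\lambda\le a\log L$. Use the models

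$$\mathcal G_j=\{\text{densities }g:\ \log g\in S_j,\ |\log g|\le L\}$$

and the penalties $\lambda\dim S_j+\nu C_j$, where $\nu\ge0$ and $0\le C_j=o(j)$. If $f$ is uniform, then $f$ belongs to every model and $R_n(f)=O(1/n)$, but

$$\liminf_{n\to\infty}Ed_H^2(f,\hat f)>0.$$

*Proof of Theorem 2:* Choose $0<\epsilon<1$ and an integer $p$ such that

$$\frac{a(p+2)}{1-\epsilon}<\frac{(1-\epsilon)p}{2}.\tag{6}$$

Then choose an integer $r$ and a number $0<\sigma<1$ with $(\epsilon^2r)^{-1}+r^2\sigma\le\epsilon/4$.

Write $x=(y,z)\in[0,1]\times[0,1]^p$, and cut the cube into $j$ equal slabs according to $y$. The space $S_j$ consists of the functions that have, on each slab, the form

$$t|z|^2+z\cdot P(y)+Q(y).$$

Here $t$ is a scalar, $P$ is a vector of polynomials of degree less than $r$, and $Q$ is a polynomial of degree at most $2r-2$. Thus $\dim S_j=j(p+2)r$. Rescaled copies of one fixed basis, placed on the disjoint slabs, form a localized basis.

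We first exhibit a density with a large criterion value. Take $j=\lceil n/((1-\epsilon)r)\rceil$. Call a slab *good* if it contains between one and $r$ observations whose $y$-coordinates are at least $\sigma/j$ apart.

The number of other observations in the slab of a given observation is binomial with mean at most $(1-\epsilon)r$. By Chebyshev's inequality, it is at least $r$ with probability at most $(\epsilon^2r)^{-1}$. Given that a slab has at most $r$ observations, separation fails with probability at most $r^2\sigma$. Markov's inequality now shows that, with probability at least $3/4$, at least $(1-\epsilon)n$ observations lie in good slabs.

On a good slab, Lagrange interpolation gives a vector polynomial $P$ of degree less than $r$ with $P(y)=z$ at each observation. It satisfies $|z-P(y)|^2\le c_1$ throughout the slab, where $c_1$ depends only on $p,r,\sigma$. Put

$$H=\frac{L}{2c_1},\qquad G=\frac p2\log\frac H\pi.$$

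Let $u=G-H|z-P(y)|^2$ on each good slab, and let $u=0$ elsewhere. Then $u\in S_j$. The Gaussian integral gives $\int e^u\,dz\le1$ for every $y$. For large $L$ the oscillation of $u$ is at most $G+c_1H\le L$. Hence $g=e^u/\int e^u$ belongs to $\mathcal G_j$, and

$$\ell(g)\ge(1-\epsilon)nG.$$

Its penalty is at most $a(p+2)n\log L/(1-\epsilon)+o(n)$. By (6), if $L_0$ is large enough, then for all large $n$,

$$\ell(\hat f)\ge n+\operatorname{pen}(\hat j)\tag{7}$$

with probability at least $3/4$.

It remains to show that (7) keeps $\hat f$ away from $f$. Since $\ell(\hat f)\le nL$, it forces $\hat j\le J=\lceil nL/\lambda\rceil$. Note that $J\ge n$. Let $N_{j,b}$ be the number of observations in slab $b$ of partition $j$. Because $E\sum_bN_{J,b}^2\le2n$, we have $\sum_bN_{J,b}^2\le8n$ with probability at least $3/4$.

For $j\le J$, a slab of partition $j$ meets at most $3J/j$ slabs of partition $J$, and each of the latter meets at most two of the former. On the event just described, Cauchy–Schwarz therefore gives

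$$\sum_bN_{j,b}^2\le48nJ/j\qquad\text{for all }j\le J.$$

Equivalence of norms on one slab gives $\sum_b\sup_{\text{slab }b}u^2\le c_2j\|u\|_2^2$ for $u\in S_j$. With probability at least $1/2$, it follows that

$$n\le\ell(\hat f)\le\sqrt{48c_2nJ}\,\|\log\hat f\|_2\le3L\sqrt{48c_2nJ}\;d_H(f,\hat f),$$

where the last step uses Lemma 5 in the Appendix. The ratio $J/n$ is bounded, which proves the theorem. ∎

Theorem 2 uses models of increasing dimension. The next result shows that both values in (4) are exact for a fixed number of parameters.

*Theorem 3:* There is an absolute constant $c_0>0$ with the following property. Let $0<\epsilon\le\frac12$, $n\ge4$, and $L\ge L_0(m,\epsilon)$. In each of the cases below, there is an exponential model $\mathcal G$ on a unit cube, with $m$ parameters and range $L$, whose maximum-likelihood estimator $\hat g$ satisfies

$$\ell(\hat g)>(1-\epsilon)\kappa\log L,\qquad
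d_H^2(f,\hat g)\ge c_0\min\Big\{1,\frac{\epsilon m\log L}{n}\Big\}\tag{8}$$

with probability at least $c_0$ when $f$ is uniform.

a) $m\ge3$ and $\kappa=(m-2)/2$. The model contains $f$ and has the form (2), with $\overline L\le m\log L$ and $K\le c(m)\sqrt n$.

b) $m\ge2$ and $\kappa=(m-1)/2$. The model does not contain $f$.

The model may depend on $m,\epsilon,n$, and $L$.

*Remarks:*

1) Take the list consisting of $\{f\}$, with a fixed positive penalty, and $\mathcal G$. Then $R_n(f)=O(1/n)$. If the penalty of $\mathcal G$ is at most $(1-\epsilon)\kappa\log L$, it is selected on the event (8). The ratio of the risk to $R_n(f)$ is then unbounded as $n,L\to\infty$. So neither value of $\kappa$ in Theorem 1 can be reduced.

2) In case a), let $L\to\infty$ before $n\to\infty$. Then $K$ remains bounded for each $n$, and $\log\overline L=O(\log\log L)$. Adding to the penalty any function of $m$ and $K$, or any multiple of $\log\overline L$, therefore does not reduce the required coefficient of $\log\underline L$.

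3) If the list consists only of the model in a), the penalty has no effect on the estimator. For $L\ge L_0(m,\frac12)$, Theorems 1 and 3 show that its risk has exact order $\min\{1,m\log L/n\}$. No choice of penalty removes $\log L$ from the risk bound.

4) We do not determine what happens at the critical coefficient itself. Particular bases may also admit smaller penalties than the worst case does.

*Proof of Theorem 3:* We begin with a). Let $p=m-2$, and again write $x=(y,z)\in[0,1]\times[0,1]^p$. Divide the cube according to $y$ into slabs $A,B,E_+,E_-$. The first two have measure $1/n$ each, and the other two have measure $1/2-1/n$ each. Set

$$H=\frac L{(\log L)^2},\qquad G=\frac p2\log\frac H\pi,\qquad\tau^2=\min\Big\{1,\frac{\epsilon G}{2n}\Big\},$$

$$\overline L=\lceil G\rceil+2,\qquad\underline L=\lceil pH\overline L\rceil+2.$$

For large $L$ we have $\underline L+\overline L\le L$ and $\overline L\le m\log L$.

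Given $(t,v,s)\in\mathbb R\times\mathbb R^p\times\mathbb R$, put $Q(z)=s+v\cdot z-t|z|^2$ and

$$u=\begin{cases}\pm\tau t&\text{on }E_\pm,\\ tG+HQ(z)&\text{on }A,\\ \overline LHQ(z)&\text{on }B.\end{cases}$$

Let $S$ be spanned by these functions and the constants, and define $\mathcal G$ by (2). Its parameter set is compact. Each member of $S$ is a polynomial of degree at most two on each slab, so $K\le c(m)\sqrt n$. The normalizing constant $\psi=\log\int e^u$ always satisfies

$$\psi\ge\log\big((1-2/n)\cosh(\tau t)\big)\ge-4/n.\tag{9}$$

Let $\Delta$ be the number of observations in $E_+$ minus the number in $E_-$. Consider the event that $A$ contains exactly one observation, $B$ contains none, and $|\Delta|\le\sqrt{2n}$. By Chebyshev's inequality its probability is at least $\frac12(1-2/n)^{n-1}\ge\frac12e^{-4}$. We work on this event, where $\tau|\Delta|\le\sqrt G$.

Let $z_0$ be the $z$-coordinate of the observation in $A$. Let $g_*$ correspond to $t=1$ and $Q(z)=-|z-z_0|^2$. For this choice, each of $A$ and $B$ contributes at most $1/n$ to $\int e^u$, so $\psi\le\tau^2/2$. Together with (9), this shows that $g_*\in\mathcal G$. For large $L$,

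$$\ell(g_*)=G+\tau\Delta-n\psi\ge G-\sqrt G-\frac{\epsilon G}4\ge\Big(1-\frac\epsilon2\Big)G.\tag{10}$$

Since $G\sim\frac p2\log L$, the first part of (8) follows.

Now take any $g\in\mathcal G$. The constraint $\log g\le\overline L$ on $B$ implies $HQ\le1+\psi/\overline L$. By (9), $\log g\le tG+2$ on $A$. Using (9) again for the remaining observations,

$$\ell(g)\le|t|(G+\sqrt G)+6.$$

In view of (10), the maximum-likelihood estimator has $|t|\ge\frac12$ when $L$ is large. The values of $\log\hat g$ on $E_+$ and $E_-$ then differ by at least $\tau$. On one of these sets, which has measure at least $1/4$, we have $|\log\hat g|\ge\tau/2$. Lemma 5 gives $d_H^2(f,\hat g)\ge\tau^2/144$. Since $G\ge m\log L/7$ for large $L$, this proves a).

For b), perform the construction with $m+1$ parameters and retain only the densities with $t=1$. They form an exponential model with the $m$ parameters $(v,s)$. This model contains $g_*$, and all its members are at squared Hellinger distance at least $\tau^2/144$ from $f$. Now $p=m-1$, so (10) gives the claim. ∎

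## III. Applications

### A. Arbitrary Linear Spaces

A bound on the log-density need not be known in advance. Let $S_j$ be any finite-dimensional spaces of bounded functions on a probability space, each containing the constants. Write $m_j=\dim S_j$, and suppose that $\sum_je^{-C_j}\le1$. For $i\ge1$, let model $(j,i)$ be (2) with $S=S_j$ and $\underline L=\overline L=2^i$. Give it the penalty

$$m_j\log 2^{i+1}+c_{1/2}m_j+\tfrac32(C_j+i).$$

*Corollary 1:* There is an absolute constant $c$ such that, for every $f$ and $n$,

$$Ed_H^2(f,\hat f)\le c\inf_j\ \inf_{g:\,\log g\in S_j}\Big\{D(f\|g)+\frac{m_j\log(2+\|\log g\|_\infty)+C_j}{n}\Big\},$$

where the inner infimum is over densities.

*Proof of Corollary 1:* Apply Theorem 1 with $\epsilon=\frac12$ and complexities $C_j+i$. For each $g$, use the least $i\ge1$ with $\|\log g\|_\infty\le2^i$. ∎

*Example 1: Polynomial series.* Let $S_j$ be the polynomials of degree at most $j$ on $[0,1]$, and take $C_j=j$. Suppose that $\log f\in W_2^s$ for an integer $s\ge1$. There are densities $g_j$ with $\log g_j\in S_j$, with $\sup_j\|\log g_j\|_\infty<\infty$, and with $D(f\|g_j)=O(j^{-2s})$; see [7, Sec. 7] and [17, Example 2]. Corollary 1 gives the rate $n^{-2s/(2s+1)}$ without knowledge of $s$. The rate obtained in [17] is $(\log n/n)^{2s/(2s+1)}$.

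### B. A Limit of the Metric Dimension Method

Theorem 1 cannot be obtained by improving the covering estimates in [17]. Assumption 1 of that paper requires that, for $\delta\le0.0056r$, the log-densities in any Hellinger ball of radius $r$ have a sup-norm $\delta$-net with at most $(Ar/(3\delta))^m$ points. The resulting penalty is $m(4.75\log A+27.93)$.

Take (2) with $S$ the functions that are constant on each half of $[0,1]$, with $\overline L=1$ and $\underline L\ge2$. Consider the densities equal to $e^{-v}$ on the first half, for $\underline L-1\le v\le\underline L$. They lie in a Hellinger ball of radius $r=e^{(1-\underline L)/2}$, and any $\delta$-net for them has at least $1/(2\delta)$ points. Setting $\delta=0.0056r$ shows that every admissible pair $(A,m)$ satisfies

$$m\log(A/0.0168)\ge\underline L/2.$$

The penalty supplied by that method is therefore at least $2.375\,\underline L$, even for this one-parameter model.

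## IV. Proofs of the Main Lemmas

Fix an exponential model $\mathcal G$ with $m$ parameters and range $L$, and fix $0<\epsilon\le\frac14$. Put

$$\alpha=1-\epsilon,\qquad\gamma=\epsilon/24,\qquad\rho(g)=\int f^{\epsilon}g^{\alpha}.$$

Throughout this section, $c,c_1,c_2$ depend only on $\epsilon$, and $c$ may change from line to line.

*Lemma 1:* If $n\ge8/\epsilon^2$ and $\xi\ge0$, then

$$P^*\{\ell(g)+\gamma nd_H^2(f,g)\ge\xi\text{ for some }g\in\mathcal G\}\le c^mL^{\kappa+2\epsilon}e^{-(1-2\epsilon)\xi}.$$

The proof uses three further lemmas. The first bounds the oscillation of the log-likelihood on a Hellinger ball, without reference to a basis.

*Lemma 2:* Let $t\ge m$ and $\mathcal B_t=\{g\in\mathcal G:nd_H^2(f,g)\le t\}$. On an event of probability at least $1-e^{-t}$,

$$|\ell(g)-\ell(g')|\le108Lt\qquad\text{for all }g,g'\in\mathcal B_t.\tag{11}$$

*Proof of Lemma 2:* Let $u=\log(g/g')$, so that $|u|\le L\min(1,|u|)$. Lemma 5 and the triangle inequality bound both $\|u\|_{L_2(f)}$ and $\|u\|_{L_2(g')}$ by $6L\sqrt{t/n}$. Since $\int g'u\le0$,

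$$\int fu\le\int(f-g')u\le d_H(f,g')\big(\|u\|_{L_2(f)}+\|u\|_{L_2(g')}\big)\le\frac{12Lt}n.$$

Exchanging $g$ and $g'$ gives $|n\int fu|\le12Lt$.

The functions $u$ span a space of dimension at most $m+1$. Give this space the norm

$$\|v\|_*=\max\big\{\sup|v|,\ \sqrt{n/t}\,\|v\|_{L_2(f)}\big\},$$

and put $Z(v)=\sum_i\big(v(X_i)-\int fv\big)$. For $\|v\|_*\le1$, Bernstein's inequality gives

$$P\{Z(v)\ge8t\}\le\exp\Big(-\frac{64t^2}{2(t+16t/3)}\Big)\le e^{-5t}.$$

The unit ball has a $\frac12$-net with at most $5^{m+1}\le e^{4t}$ points. By linearity, $|Z(v)|\le16t\|v\|_*$ for all $v$, with probability at least $1-e^{-t}$. Finally, $\|u\|_*\le6L$, and $16\cdot6+12=108$. ∎

We use the following theorem of Naszódi, Nazarov, and Ryabogin [15]. If $B\subset\mathbb R^d$ is a convex body with centroid at the origin and $0<\eta<\frac12$, then there is a polytope $P$ with $(1-\eta)B\subset P\subset B$ having at most $A_0^d\eta^{-(d-1)/2}$ vertices. The constant $A_0$ is absolute.

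*Lemma 3:* Let $U$ be a nonempty bounded subset of an affine space of dimension at most $d$, and let $0<\delta\le1$. There is a subset $F\subset U$ with $|F|\le A_1^d\delta^{-(d-1)_+/2}$ such that every affine function $h$ satisfies

$$\sup_Uh-\max_Fh\le\delta\big(\sup_Uh-\inf_Uh\big).$$

The constant $A_1$ is absolute.

*Proof of Lemma 3:* The case of a single point is trivial. Otherwise, work in the affine hull of $U$, let $B$ be the closed convex hull of $U$, and put the origin at its centroid. Take the polytope $P$ above with $\eta=\delta/3$. Passing from $B$ to $P$ lowers the maximum of $h$ by at most $\delta/3$ times its oscillation on $U$.

By Carathéodory's theorem, each vertex of $P$ is a convex combination of at most $d+1$ points of the closure of $U$. Replace each of these by a point of $U$ that differs from it by an element of $(\delta/3)(B-B)$. This costs at most another $\delta/3$ times the oscillation. The resulting points form $F$. ∎

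Lemmas 2 and 3 alone would give the exponent $m/2$. The next lemma saves one dimension by showing that, near $f$, the normalizing constant is almost affine on each of a small number of pieces. We choose one parameter value for each density.

*Lemma 4:* Let $n\ge8/\epsilon^2$, and let $F\subset\mathcal G$ be a nonempty finite set on which $\rho(g)^n\ge L^{-2}$. Then $F$ can be partitioned into at most $cL^\epsilon(1+\log|F|)$ groups. For each group there are an affine function $A$ and a number $w$, with $|w|\le c\log L$, such that

$$w\le A(\theta)-n\psi(\theta)\le w+1\tag{12}$$

on the group. If $g_0=f$, the functions $A$ are linear.

*Proof of Lemma 4:* Put $\eta=\epsilon^2/8$ and $b=\lceil\eta n\rceil\le2\eta n$. Draw an auxiliary sample $Y_1,\dots,Y_b$ from $f$, and let $r_g=\prod_ig(Y_i)/f(Y_i)$. For $g\in F$,

$$Er_g\le1,\qquad Er_g^\alpha=\rho(g)^b\ge a:=L^{-\epsilon^2/2}.$$

Set $W=\epsilon^{-1}\log(4/a)$. The event $r_g<e^{-W}$ contributes at most $e^{-\alpha W}\le a/4$ to $Er_g^\alpha$. The event $r_g>e^W$ contributes at most $e^{-\epsilon W}=a/4$. Hölder's inequality on the remaining event gives

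$$P\{|\log r_g|\le W\}\ge q:=(a/2)^{1/\epsilon}=2^{-1/\epsilon}L^{-\epsilon/2}.$$

Take $\lceil q^{-1}(1+\log|F|)\rceil$ independent auxiliary samples. With positive probability, every $g\in F$ has $|\log r_g|\le W$ for at least one of them. Fix such a realization and assign each $g$ to one such sample.

For a fixed sample, $(n/b)\log r_{g_\theta}=A(\theta)-n\psi(\theta)$, where $A$ is affine, and is linear if $g_0=f$. On the densities assigned to that sample, this quantity lies in $[-W/\eta,W/\eta]$. Divide this interval into at most $c\log L\le cL^{\epsilon/2}$ intervals of length at most one. These subdivisions define the groups. ∎

*Proof of Lemma 1:* If $f\in\mathcal G$, reparameterize so that $g_0=f$. Put $t_j=2^j(\xi+m)$. Partition $\mathcal G$ into the ball $\mathcal B_{t_0}$ and the shells $\mathcal B_{t_j}\setminus\mathcal B_{t_{j-1}}$, $j\ge1$. Fix a nonempty piece $\mathcal S$ and write $t=t_j$.

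We will construct a nonrandom finite set $F\subset\mathcal S$ such that

$$\sum_{g\in F}\rho(g)^{n/2}\le c^mL^{\kappa+2\epsilon}\tag{13}$$

and such that, whenever (11) holds,

$$\sup_{\mathcal S}\ell\ge\xi-\gamma t\quad\Longrightarrow\quad\max_F\ell\ge\xi-3\gamma t-1.\tag{14}$$

*Step 1: A first reduction.* The log-densities of $\mathcal S$ form a bounded set in an affine space of dimension at most $m+1$, on which $\ell$ is affine. Apply Lemma 3 with $\delta=\gamma/(108L)$. We obtain $F_1\subset\mathcal S$ with $|F_1|\le c^mL^{m/2}$. Under (11) and the hypothesis of (14),

$$\max_{F_1}\ell\ge y:=\xi-2\gamma t,\qquad|y|\le t.$$

Put into $F$ all members of $F_1$ with $\rho(g)^n<L^{-2}$. They contribute at most $c^mL^{m/2-1}\le c^mL^\kappa$ to (13).

Lemma 4 divides the other members into at most $cmL^\epsilon\log L$ groups. By (12), on each group

$$h(\theta)+w\le\ell(g_\theta)\le h(\theta)+w+1,\tag{15}$$

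where $h(\theta)=\ell(g_0)+\theta\cdot\sum_iT(X_i)-A(\theta)$ is a random affine function. It now suffices to retain at most $c^mL^\kappa\log^2L$ points from each group in such a way that, under (11), if some member has $\ell\ge y$, then some retained member has $\ell\ge y-\gamma t-1$. Indeed, (13) then follows because $\log^3L\le cL^\epsilon$.

*Step 2: The case $f\notin\mathcal G$.* By (11) and (15), the oscillation of $h$ on the group is at most $109Lt$. Apply Lemma 3 to the parameters of the group in $\mathbb R^m$, with $\delta=\gamma/(109L)$. It retains at most $c^mL^{(m-1)/2}$ points and lowers the maximum of $h$ by at most $\gamma t$. By (15), these points have the required property.

*Step 3: The case $f\in\mathcal G$.* Now $h$ is linear, which saves one more dimension. Since $f\in\mathcal B_t$ and $\ell(f)=0$, (11) and (15) give $|h|\le c_1Lt$ on the group, with $c_1\ge1$. On the span of its parameters, let $\|\cdot\|$ be the norm whose unit ball is their symmetric convex hull. This norm is nonrandom, and

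$$|h(\theta)|\le c_1Lt\|\theta\|.$$

Put $y_0=y-w-1$, and choose $M=c_2\log L\ge1$ so that $|y_0|\le Mt$. Set

$$\delta=\frac\gamma{8c_1L},\qquad\zeta=\frac\gamma{8M}.$$

By (15), we must ensure that $h(\theta)\ge y_0$ for some member implies $h(\theta')\ge y_0-\gamma t$ for a retained member.

Among the members with $\|\theta\|\le\delta$, retain any one. The oscillation of $h$ on them is at most $\gamma t/4$.

For the others, take a $\frac12$-net of the dual unit ball, with at most $5^m$ points. Assign to each $\theta$ a functional $\phi$ of this net with $\|\theta\|/2\le\phi(\theta)\le1$. Assign to it also a level $s=(\delta/2)(1+\zeta)^i$, with $i\ge0$ an integer, such that $s\le\phi(\theta)\le(1+\zeta)s$. There are at most $c5^m\log^2L$ resulting classes.

Within one class, the points $\tilde\theta=s\theta/\phi(\theta)$ lie in the unit ball and in the hyperplane $\phi=s$. Lemma 3, with accuracy $\delta$, selects at most $c^mL^{(m-2)_+/2}$ of them. Retain one original parameter for each selected point.

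Suppose that $h(\theta)\ge y_0$ for a member of the class. Since $\theta$ is $\tilde\theta$ times a factor in $[1,1+\zeta]$,

$$h(\tilde\theta)\ge y_0-\zeta|y_0|\ge y_0-\gamma t/8.$$

The oscillation of $h$ on the unit ball is at most $2c_1Lt$. Some retained $\theta'$ therefore has $h(\tilde\theta')\ge y_1:=y_0-3\gamma t/8$. As $|y_1|\le2Mt$,

$$h(\theta')\ge y_1-\zeta|y_1|\ge y_0-\gamma t.$$

This completes the construction of $F$.

*Step 4: Summation.* If the event in the lemma occurs for a density in $\mathcal S$, then the hypothesis of (14) holds. By Lemmas 2 and 5, the outer probability of this is at most

$$e^{-t}+\sum_{g\in F}\rho(g)^ne^{-\alpha(\xi-3\gamma t-1)}
\le e^{-t}+c^mL^{\kappa+2\epsilon}e^{-\alpha\xi+\epsilon t/8}\max_{g\in F}\rho(g)^{n/2}.$$

For $j=0$, use $\rho\le1$ and $t=\xi+m$. The second term is then at most $c^mL^{\kappa+2\epsilon}e^{-(1-2\epsilon)\xi}$.

For $j\ge1$, every member of $F$ has $nd_H^2(f,g)>t_j/2$. Lemma 5 gives $\rho(g)^{n/2}\le e^{-\epsilon t_j/4}$. Finally,

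$$\sum_je^{-\epsilon t_j/8}\le c,\qquad\sum_je^{-t_j}\le e^{-\xi}.$$

Adding the bounds proves the lemma. ∎

## Appendix

The following inequalities are standard.

*Lemma 5:* Let $f$ and $g$ be densities with $g>0$. Then

$$\big\|\min\{1,|\log(g/f)|\}\big\|_{L_2(f)}\le3d_H(f,g).$$

If $0<\epsilon\le\frac12$ and $\rho=\int f^\epsilon g^{1-\epsilon}$, then for every real $y$,

$$\rho\le e^{-\epsilon d_H^2(f,g)},\qquad P\{\ell(g)\ge y\}\le\rho^ne^{-(1-\epsilon)y}.$$

*Proof of Lemma 5:* For every real $u$,

$$|e^{u/2}-1|\ge(1-e^{-1/2})\min(1,|u|)\ge\tfrac13\min(1,|u|).$$

Put $u=\log(g/f)$, square, and integrate against $f$ to obtain the first claim. Hölder's inequality gives

$$\rho\le\Big(\int\sqrt{fg}\Big)^{2\epsilon}=\big(1-d_H^2(f,g)/2\big)^{2\epsilon},$$

which implies the second. The third is Markov's inequality applied to $e^{(1-\epsilon)\ell(g)}$. ∎
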